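\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bz}{\bm z}
\newcommand{\hu}{\widehat{\bm u}}

\title{\bf A short proof of asymptotic normality\\ in pairwise comparison models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from pairwise comparisons relies on the asymptotic normality of the maximum likelihood estimator as the number of subjects grows. Han, Tang and Xu proved this property for log-concave comparison models on sparse, heterogeneous random graphs. We give a short, self-contained proof under weaker hypotheses. We write down an explicit candidate for the estimator and check that it nearly solves the likelihood equations. An edge count then shows that every such near-solution is entrywise close to an exact one. The proof needs no prior consistency theorem, no spectral or matrix estimate, and no leave-one-out estimator. For edge probabilities in $[p_n,q_n]$ and bounded model constants, the requirement $np_n\gg(q_n/p_n)^{10}(\log n)^8$ becomes $np_n\gg(q_n/p_n)(\log n)^4$.
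\end{abstract}

\section{Introduction}

Sports results, consumer choices and human judgments of language models all come as comparisons of two subjects at a time. Such data are usually described by giving each subject a latent score and letting each outcome depend on a difference of scores. The best-known example is the Bradley--Terry (BT) model \citep{BT52}. Its relatives allow ties \citep{RK67,Dav70}, ordinal scales \citep{Agr92} and continuous outcomes \citep{Shah16}. See \citet{Fang26} for a recent survey.

When the number of subjects grows, classical theory no longer applies to the maximum likelihood estimator (MLE). In the BT model, asymptotic normality was proved by \citet{SY99} for complete graphs, by \citet{HYTC20} for moderately sparse random graphs, and by \citet{GSZ23} close to the connectivity threshold. More recently, \citet{YM26} and \citet{HLX26} obtained entrywise error bounds for BT on general graphs. The latter paper also proves normality of score differences, with variances given by effective resistances.

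General comparison models are harder because the Hessian of the log-likelihood depends on the outcomes. For these models, \citet{HXC23} proved uniform consistency, and \citet{HTX24} proved asymptotic normality. The normality proof starts from the consistency theorem. It bounds the spectral gap of the Fisher information by Cheeger-type inequalities and matrix concentration, expands a pseudoinverse in a truncated series, and controls the random Hessian through leave-one-out MLEs.

This paper shows that none of these steps is needed. Its contributions are the following.
\begin{itemize}
\item We prove the theorem of \citet{HTX24}, including existence and uniqueness of the MLE, from three short lemmas. The only probabilistic results we quote are the Chernoff and Hoeffding inequalities and the classical limit theorems.
\item The same proof weakens the hypotheses (Table~\ref{tab}) and gives a uniform expansion of the MLE whose error bound does not involve $q_n$. The individual error bounds and confidence intervals of \citet{HTX24} follow in a few lines.
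\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllp{5.1cm}}
\hline\hline
Work & Models & Condition & Tools\\
\hline
\citet{GSZ23} & BT & $np_n\gg(\log n)^{3/2}$, $r_n=1$ & prior consistency, spectral gap, leave-two-out MLEs\\
\citet{HTX24} & general & $np_n\gg r_n^{10}(\log n)^8$ & prior consistency, spectral expansion, leave-one-out MLEs\\
\citet{HLX26} & BT & $np_n\gg r_n(\log n)^4$ & spectral gap, electrical networks, surrogate likelihood, level sets\\
This paper & general & $np_n\gg r_n(\log n)^4$ & scalar tail bounds, level sets\\
\hline
\end{tabular}
\caption{Proofs of asymptotic normality with bounded model constants, where $r_n=q_n/p_n$. The third row specializes a condition stated for general graphs.}
\label{tab}
\end{table}

Several ideas in the proof come from earlier work. Our candidate divides each coordinate of the gradient by its Fisher information. This diagonal approximation goes back to \citet{SY99}. It is the leading term in \citet{GSZ23}, who also study the equation satisfied by the remainder. Growing level sets until they meet, with cancellation of the edges inside a level set, is the chaining method used for consistency by \citet{HYTC20} and \citet{HXC23}. Related arguments appear in \citet{YM26} and, for linear Laplacian systems, in \citet{KM09}. The closest strategy is that of \citet{HLX26}, who perturb around one preconditioned gradient step from the truth. Our remainder has the same order as theirs, and our weights $\omega_i$ below are explicit analogues of their vertex leverage scores.

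The simplification comes from applying the chaining method directly to the nonlinear likelihood equations, centered at the diagonal candidate. This bounds the remainder without inverting any matrix. Moreover, the random Hessian only multiplies an explicit linear statistic, so a single conditioning controls it.

Section~\ref{sec:model} describes the models, Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:proof} derives the main theorem from the three lemmas, which are proved in Appendix~\ref{app:lem}. Section~\ref{sec:disc} discusses the scope of the method.

\section{General pairwise comparison models}\label{sec:model}

We work in the framework of \citet{HXC23}. The subjects are the vertices of a simple graph $\cG$ on $[n]=\{1,\dots,n\}$. We write $j\sim i$ for adjacency, $d_i$ for the degree of $i$, and $e(U,V)$ for the number of edges between disjoint sets $U$ and $V$. The latent scores form a vector $\bu^*\in\R^n$ with $\sum_iu_i^*=0$. Outcomes lie in a set $\A=-\A\subseteq\R$, and integrals over $\A$ are sums when $\A$ is discrete.

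\begin{definition}[Comparison model]\label{def:model}
A comparison model is a function $f:\A\times\R\to(0,\infty)$, not depending on $n$, such that $\int_\A f(x;y)\,dx=1$, $f(x;y)=f(-x;-y)$, and $\log f(x;y)$ is strictly concave in $y$.
\end{definition}

\begin{definition}[Random graph model]
We write $\cG\sim\mathsf G(n,p_n,q_n)$ if the edges of $\cG$ appear independently, with deterministic probabilities that all lie in $[p_n,q_n]$.
\end{definition}

Given $\cG$, we observe independent outcomes $X_{ij}\sim f(\cdot\,;u_i^*-u_j^*)$, one for each edge with $i<j$. We set $X_{ji}=-X_{ij}$.

\section{Main results}\label{sec:main}

The log-likelihood and the MLE are
\[
l(\bu)=\sum_{i<j,\ i\sim j}\log f(X_{ij};u_i-u_j),\qquad
\hu=\operatorname*{arg\,max}_{\sum_iu_i=0}\,l(\bu).
\]
Let $M_n=\max_{i,j}|u_i^*-u_j^*|$ and $g=\partial_2\log f$, where $\partial_2$ is differentiation in $y$. Let $X_y$ have density $f(\cdot\,;y)$, and write $\|Y\|_{\psi_2}=\inf\{t>0:\E e^{Y^2/t^2}\le2\}$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The next three assumptions, and the names of their constants, are those of \citet{HTX24}.

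\begin{assumption}\label{as:1}
$c_{n,2}:=\sup_{|y|\le M_n}\|g(X_y;y)\|_{\psi_2}<\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
Over $x\in\A$ and $|y|\le M_n+1$, the infimum $c_{n,3}$ and the supremum $c_{n,4}$ of $|\partial_2g(x;y)|$ satisfy $0<c_{n,3}\le c_{n,4}<\infty$.
\end{assumption}

\begin{assumption}\label{as:3}
$c_{n,5}:=\sup_{x\in\A,\,|y|\le M_n+1}|\partial_{22}g(x;y)|<\infty$.
\end{assumption}

Define the information in one comparison and the asymptotic variance by
\[
\cI(y)=\int_\A\frac{\{\partial_2f(x;y)\}^2}{f(x;y)}\,dx,\qquad
\rho_i(\bu)=\Big\{\sum_{j\sim i}\cI(u_i-u_j)\Big\}^{-1},
\]
and put
\[
K_n=\max\left\{\frac{c_{n,2}^2c_{n,5}}{c_{n,3}^3},\frac{c_{n,2}c_{n,4}}{c_{n,3}^2}\right\},\qquad
\varepsilon_n=\frac{K_n(\log n)^2}{np_n}.
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let $\cG\sim\mathsf G(n,p_n,q_n)$. Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and that
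\begin{equation}\label{eq:gamma}
\gamma_n:=(c_{n,4}nq_n)^{1/2}\varepsilon_n
=K_nc_{n,4}^{1/2}\left\{\frac{q_n(\log n)^4}{np_n^2}\right\}^{1/2}\to0.
\end{equation}
Then, with probability tending to one, $\hu$ exists, is unique, and satisfies
\begin{equation}\label{eq:exp}
\max_{i\in[n]}\big|\widehat u_i-u_i^*-\rho_i(\bu^*)\,\partial_il(\bu^*)\big|\lesssim\varepsilon_n.
\end{equation}
For every fixed finite set $J$ of indices,
\begin{equation}\label{eq:clt}
\Big(\{\rho_i(\bu^*)\}^{-1/2}(\widehat u_i-u_i^*)\Big)_{i\in J}\to\mathcal N(0,I_{|J|})\quad\text{in distribution}.
\end{equation}
\end{theorem}

\begin{remark}
This contains Theorem~1 of \citet{HTX24}, which concludes \eqref{eq:clt} from Assumptions~\ref{as:1}--\ref{as:3} and
\[
\beta_n:=\max\left\{\frac{c_{n,2}^2c_{n,4}^{5/2}c_{n,5}}{c_{n,3}^5},\frac{c_{n,2}c_{n,4}^{11/2}}{c_{n,3}^6}\right\}
\left\{\frac{q_n^{10}(\log n)^8}{np_n^{11}}\right\}^{1/2}\to0.
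\]
Indeed, $\beta_n\ge(c_{n,4}/c_{n,3})^2(q_n/p_n)^{9/2}(\log n)^2\gamma_n\ge\gamma_n$ for $n\ge3$. That theorem also imposes monotonicity and boundedness conditions on $f$, and a condition on a further constant $c_{n,1}$ to ensure that the MLE exists. We need none of these.
\end{remark}

The other two theorems of \citet{HTX24} also hold under \eqref{eq:gamma}.

\begin{theorem}[Individual estimation error]\label{thm:ind}
Under the hypotheses of Theorem~\ref{thm:clt}, with probability tending to one,
\[
|\widehat u_i-u_i^*|\lesssim\frac{c_{n,2}}{c_{n,3}}\Big(\frac{\log n}{d_i}\Big)^{1/2}\quad\text{for all }i\in[n].
\]
\end{theorem}

\begin{theorem}[Confidence interval]\label{thm:ci}
Fix $i$ and $\alpha\in(0,1)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$. Under the hypotheses of Theorem~\ref{thm:clt}, the interval $\widehat u_i\pm z_{\alpha/2}\{\rho_i(\hu)\}^{1/2}$ covers $u_i^*$ with probability tending to $1-\alpha$.
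\end{theorem}

\section{Examples}\label{sec:ex}

Write $\zeta_n=\{q_n(\log n)^4/(np_n^2)\}^{1/2}$ for the graph factor in \eqref{eq:gamma}. Threshold and variance parameters are held fixed.

\begin{example}[BT and Rao--Kupper models]
Each $\log f(x;y)$ is a constant plus one or two terms of the form $-\log(1+\theta e^{\pm y})$ with $\theta\ge1$. Hence $c_{n,2}$, $c_{n,4}$ and $c_{n,5}$ are bounded, and $1/c_{n,3}=O(e^{M_n})$. Condition \eqref{eq:gamma} holds if $e^{3M_n}\zeta_n\to0$. The corresponding factor in \citet{HTX24} is $e^{6M_n}$.
\end{example}

\begin{example}[Davidson model]
Here $f(x;y)\propto\theta^{1-|x|}e^{xy/2}$ on $\A=\{-1,0,1\}$, so $-\partial_2g=\operatorname{Var}(X_y)/4$. Thus $1/c_{n,3}=O(e^{M_n/2})$, and the other constants are bounded. It suffices that $e^{3M_n/2}\zeta_n\to0$.
\end{example}

\begin{example}[Paired cardinal model]
If $X_y\sim\mathcal N(y,\sigma^2)$, then $g(x;y)=(x-y)/\sigma^2$, and no constant depends on $n$. It suffices that $\zeta_n\to0$, whatever the size of $M_n$.
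\end{example}

\section{Proof of Theorem~\ref{thm:clt}}\label{sec:proof}

From now on $n$ is large, and we abbreviate $c_{n,k}$, $p_n$, $q_n$, $\rho_i(\bu^*)$ to $c_k$, $p$, $q$, $\rho_i$. We first record two consequences of the hypotheses.

For $|y|\le M_n$ and $|t|\le1$, concavity gives $f(x;y+t)\le e^{|g(x;y)|}f(x;y)$, and Assumption~\ref{as:2} gives $|g(x;y+t)|\le|g(x;y)|+c_4$. By Assumption~\ref{as:1} and dominated convergence, we may therefore differentiate $\int f=1$ twice. This yields the usual identities
\begin{equation}\label{eq:info}
\E g(X_y;y)=0,\qquad \cI(y)=\E g(X_y;y)^2=-\E\,\partial_2g(X_y;y)\in[c_3,c_4]\qquad(|y|<M_n+1).
\end{equation}
Since $1+t\le e^t$, we also have $\cI(y)\le c_2^2$ for $|y|\le M_n$. In particular, $c_3\le c_2^2$.

Next, $\gamma_n\ge c_2c_4^{3/2}c_3^{-2}(\log n)^2(np)^{-1/2}$. Also, $c_4\ge\sup_x|\partial_2g(x;0)|$, which is a positive number independent of $n$. Together with $c_3\le\min\{c_4,c_2^2\}$, condition \eqref{eq:gamma} therefore implies
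\begin{equation}\label{eq:small}
\frac{\log n}{np}\le\frac{c_2^2\log n}{c_3np}\to0,\qquad
\frac{c_2}{c_3}\Big(\frac{\log n}{np}\Big)^{1/2}\to0,\qquad
\varepsilon_n\to0.
\end{equation}

The symmetry of $f$ gives $g(-x;-y)=-g(x;y)$, and hence $\partial_il(\bu)=\sum_{j\sim i}g(X_{ij};u_i-u_j)$. Define
\[
\xi_{ij}=g(X_{ij};u_i^*-u_j^*)=-\xi_{ji},\qquad
v_i=\rho_i\sum_{j\sim i}\xi_{ij},\qquad
\bar v=\frac1n\sum_iv_i,\qquad
\omega_i=1+\sum_{j\sim i}\frac1{d_j}.
\]
Our candidate for the MLE is $\bu^*+\bv$. The first lemma gives the property of the graph that we need, the second says that the candidate nearly solves the likelihood equations, and the third says that this is enough.

\begin{lemma}[Expansion]\label{lem:graph}
If $np/\log n\to\infty$, then with probability tending to one,
\begin{equation}\label{eq:E}
e(S,T^c)\ge np|S|/4\quad\text{whenever }S\subseteq T\subseteq[n]\text{ and }|T|\le\min\{2|S|,n/2\}.
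\end{equation}
\end{lemma}

Taking $T=S$ shows that a graph satisfying \eqref{eq:E} is connected and has $d_i\ge np/4$ for all $i$.

\begin{lemma}[Small gradient]\label{lem:res}
Assume the hypotheses of Theorem~\ref{thm:clt}, and condition on a graph satisfying \eqref{eq:E}. With probability at least $1-1/n$, for all $i$,
\[
|v_i|\lesssim\frac{c_2}{c_3}\Big(\frac{\log n}{d_i}\Big)^{1/2},\qquad
|\bar v|\lesssim\varepsilon_n,\qquad
|\partial_il(\bu^*+\bv)|\lesssim c_3K_n\omega_i\log n.
\]
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
Suppose that Assumption~\ref{as:2} and \eqref{eq:E} hold. Let $\bv$ be any vector with $\|\bv\|_\infty\le1/4$ and $|\partial_il(\bu^*+\bv)|\le c_3R\,\omega_i$ for all $i$, where $\tau:=32R/(np)\in(0,1/2]$. Then $\hu$ exists, is unique, and satisfies
\[
\|\hu-\bu^*-\bv\|_\infty\le|\bar v|+2\tau\log_2n.
\]
\end{lemma}

By \eqref{eq:small} and Lemmas~\ref{lem:graph}--\ref{lem:res}, with probability tending to one, Lemma~\ref{lem:stab} applies with $R=CK_n\log n$ and $\tau=32C\varepsilon_n/\log n$. This proves existence, uniqueness and \eqref{eq:exp}. Since $\rho_i^{-1}\le c_4d_i$ and $\E d_i\le nq$, it follows that for $i\in J$,
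\[
\rho_i^{-1/2}(\widehat u_i-u_i^*)=Z_i+O_p(\gamma_n),\qquad Z_i:=\rho_i^{1/2}\sum_{j\sim i}\xi_{ij}.
\]

It remains to find the limit of $(Z_i)_{i\in J}$. Condition on any sequence of graphs satisfying \eqref{eq:E}, and put $\eta=4c_2(c_3np)^{-1/2}$. Then $c_2\rho_j^{1/2}\le\eta/2$ for all $j$, and $\eta^2\log n\to0$ by \eqref{eq:small}. Each $Z_i$ has variance one. Two different $Z_i$ share at most one edge, so their covariance is at most $\eta^2$ in absolute value. For a fixed unit vector $\bm t$ supported on $J$, the sum
\[
\sum_{i\in J}t_iZ_i=\sum_{j<k,\ j\sim k}Y_{jk},\qquad
Y_{jk}=(t_j\rho_j^{1/2}-t_k\rho_k^{1/2})\,\xi_{jk},
\]
therefore has variance tending to one. Its terms are independent and centered, at most $|J|n$ of them are nonzero, and $\|Y_{jk}\|_{\psi_2}\le\eta$. Using $x\le e^{x/2}$, we get for every $a>0$
\[
\sum\E\big[Y_{jk}^2;\,|Y_{jk}|>a\big]
\le\eta^2e^{-a^2/(2\eta^2)}\sum\E e^{Y_{jk}^2/\eta^2}
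\le2|J|n\,\eta^2e^{-a^2/(2\eta^2)}\to0,
\]
where the sums run over the nonzero terms. Lindeberg's theorem and the Cram\'er--Wold device give $(Z_i)_{i\in J}\to\mathcal N(0,I_{|J|})$. The sequence of graphs was arbitrary, so the convergence is uniform over graphs satisfying \eqref{eq:E}. By Lemma~\ref{lem:graph} it holds unconditionally, and \eqref{eq:clt} follows. \qed

\section{Discussion}\label{sec:disc}

The randomness of the graph enters only through \eqref{eq:E} and the degrees of the subjects in $J$. The proof thus also covers deterministic graphs that satisfy \eqref{eq:E} and have $d_i=O(nq_n)$ for $i\in J$.

For the BT model, two known results are not recovered. On Erd\H{o}s--R\'enyi graphs, \citet{GSZ23} need a smaller power of $\log n$. In our remainder, one logarithm comes from the union bound in Lemma~\ref{lem:res} and another from the number of levels in Lemma~\ref{lem:stab}. Also, \citet{HLX26} allow general graphs with arbitrary numbers of repeated comparisons, where a diagonal candidate need not be accurate. It would be interesting to find equally short arguments for general comparison models in these two settings.

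\appendix
\section{Proofs of Lemmas~\ref{lem:graph}--\ref{lem:stab}}\label{app:lem}

We use two standard tail bounds.
\begin{itemize}
\item \emph{Chernoff.} If $N$ is a sum of independent Bernoulli variables, then $\PP(N\le\mu/2)\le e^{-\mu/8}$ for $0\le\mu\le\E N$, and $\PP(N\ge2\mu)\le e^{-\mu/3}$ for $\mu\ge\E N$.
\item \emph{Hoeffding} \citep[Theorem~2.6.3]{Ver18}. If the $Y_e$ are independent and centered with $\|Y_e\|_{\psi_2}\le\sigma$, and the $b_e$ are constants, then $|\sum_eb_eY_e|\lesssim\sigma(\log n\sum_eb_e^2)^{1/2}$ with probability at least $1-n^{-4}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:graph}}

There are at most $n^{2k}$ admissible pairs $(S,T)$ with $|S|=k\ge1$. For each of them, $e(S,T^c)$ is a sum of independent Bernoulli variables with mean at least $npk/2$. By the Chernoff bound, \eqref{eq:E} fails with probability at most $\sum_{k\ge1}(n^2e^{-np/16})^k\to0$. \qed

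\subsection{Proof of Lemma~\ref{lem:res}}

We apply Hoeffding's inequality $O(n^2)$ times, so all the bounds below hold together with probability at least $1-1/n$. For a fixed vector $\bm a\in\R^n$, the antisymmetry of $\xi$ gives
\begin{equation}\label{eq:lin}
\Big|\sum_ja_j\sum_{k\sim j}\xi_{jk}\Big|
=\Big|\sum_{j<k,\ j\sim k}(a_j-a_k)\xi_{jk}\Big|
\lesssim c_2\Big(\log n\sum_jd_ja_j^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:info}, $\rho_j\le1/(c_3d_j)$. Taking $a_j=\rho_j\mathbf 1_{\{j=i\}}$ gives the bound on $v_i$, and so $\|\bv\|_\infty\le1/4$ by \eqref{eq:small}. Taking $a_j=\rho_j/n$ gives $|\bar v|\lesssim c_2(\log n)^{1/2}/(c_3np^{1/2})\le\varepsilon_n$.

Let $h_{ij}=-\partial_2g(X_{ij};u_i^*-u_j^*)\in[c_3,c_4]$. By Taylor's formula,
\[
g(X_{ij};u_i^*-u_j^*+v_i-v_j)=\xi_{ij}-h_{ij}v_i+h_{ij}v_j+r_{ij},\qquad
|r_{ij}|\le c_5(v_i^2+v_j^2).
\]
We sum over $j\sim i$. The definition of $v_i$ and \eqref{eq:info} give $\sum_{j\sim i}\xi_{ij}=v_i\sum_{j\sim i}\E h_{ij}$. Writing out $v_j$, we obtain
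\[
\partial_il(\bu^*+\bv)
=v_i\sum_{j\sim i}(\E h_{ij}-h_{ij})
+\sum_{j\sim i}h_{ij}\rho_j\xi_{ji}
+\sum_{j\sim i}h_{ij}\rho_j\sum_{k\sim j,\ k\ne i}\xi_{jk}
+\sum_{j\sim i}r_{ij}.
\]
We bound the absolute values of the four terms in order, using $h_{ij}\rho_j\le c_4/(c_3d_j)$.
\begin{enumerate}
\item By Hoeffding's inequality, $|\sum_{j\sim i}(\E h_{ij}-h_{ij})|\lesssim c_4(d_i\log n)^{1/2}$. So the first term is $\lesssim(c_2c_4/c_3)\log n$.
\item Every edge satisfies $|\xi_{ji}|\lesssim c_2(\log n)^{1/2}$. So the second term is $\lesssim(c_2c_4/c_3)\,\omega_i(\log n)^{1/2}$.
\item Condition on the outcomes involving $i$. This fixes $a_j=h_{ij}\rho_j\mathbf 1_{\{j\sim i\}}$ and leaves the law of the other outcomes unchanged. By \eqref{eq:lin} for the graph with $i$ deleted, the third term is $\lesssim(c_2c_4/c_3)(\omega_i\log n)^{1/2}$.
\item Since $\sum_{j\sim i}(1/d_i+1/d_j)=\omega_i$, the fourth term is $\lesssim(c_2^2c_5/c_3^2)\,\omega_i\log n$.
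\end{enumerate}
As $\omega_i\ge1$, each term is $\lesssim c_3K_n\omega_i\log n$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Put $\bu=\bu^*+\bv$ and $B=2\tau\log_2n$. Let $\bz$ maximize $l(\bu+\bz)$ over the cube $[-B,B]^n$. For $j\sim i$, define
\[
F_{ij}=g(X_{ij};u_i-u_j)-g(X_{ij};u_i-u_j+z_i-z_j)=-F_{ji}.
\]
Since $g$ decreases in $y$, we have $F_{ij}\ge0$ when $z_i\ge z_j$. Since also $|u_i-u_j|+\tau\le M_n+1$, Assumption~\ref{as:2} gives $F_{ij}\ge c_3\tau$ when $z_i\ge z_j+\tau$.

Consider the level sets $S_k=\{i:z_i\ge\max_jz_j-k\tau\}$ for $k\ge0$. We claim that
\begin{equation}\label{eq:double}
|S_{k+1}|>\min\{2|S_k|,n/2\}.
\end{equation}
Suppose not, and write $S=S_k$, $T=S_{k+1}$ and $m=e(S,T^c)$. By \eqref{eq:E}, $m\ge np|S|/4>0$. Since $S\ne[n]$, every $i\in S$ has $z_i>-B$, so maximality gives $\partial_il(\bu+\bz)\ge0$. Hence
\[
\sum_{j\sim i}F_{ij}=\partial_il(\bu)-\partial_il(\bu+\bz)\le c_3R\,\omega_i\qquad(i\in S).
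\]
Sum over $i\in S$. On the left, edges inside $S$ cancel, edges from $S$ to $T\setminus S$ contribute nonnegative amounts, and each edge from $S$ to $T^c$ contributes at least $c_3\tau$. In the sum $\sum_{i\in S}\sum_{j\sim i}1/d_j$ on the right, each $j\in T$ contributes at most one, and each edge from $S$ to $T^c$ contributes at most $4/(np)$. Since $|S|+|T|\le3|S|\le12m/(np)$, we get
\[
\tau m\le R\sum_{i\in S}\omega_i
\le R\Big(|S|+|T|+\frac{4m}{np}\Big)
\le\frac{16Rm}{np}=\frac{\tau m}2.
\]
This contradiction proves \eqref{eq:double}.

The level sets thus double until they exceed $n/2$, so $|S_k|>n/2$ for $k=\lfloor\log_2n\rfloor$. The same argument, with $F_{ji}$ in place of $F_{ij}$, shows that $\{i:z_i\le\min_jz_j+k\tau\}$ also has more than $n/2$ elements. The two sets intersect, and therefore $\max_jz_j-\min_jz_j\le B$.

Adding a constant to all coordinates does not change $l$. So a translate of $\bz$ is a maximizer in the interior of the cube, and by concavity $\bu+\bz$ maximizes $l$ on $\R^n$. By strict concavity of $\log f$, any two maximizers have the same differences along edges. The graph is connected, so they differ by a constant. Thus $\hu$ exists and is unique, and $\hu-\bu^*-\bv$ is a translate of $\bz$. Its coordinates have mean $-\bar v$ and range at most $B$, which proves the bound. \qed

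\section{Proofs of Theorems~\ref{thm:ind}--\ref{thm:ci}}

Both proofs use $c_3\le c_2c_4^{1/2}$, which follows from $c_3\le\min\{c_2^2,c_4\}$.

\subsection{Proof of Theorem~\ref{thm:ind}}

By the Chernoff bound, $\max_id_i\le2nq$ with probability tending to one. On this event,
$\varepsilon_n=\gamma_n(c_4nq)^{-1/2}\lesssim\gamma_n(c_2/c_3)d_i^{-1/2}$ for all $i$. The result follows from \eqref{eq:exp} and the bound on $v_i$ in Lemma~\ref{lem:res}. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

Let $|y|\le M_n$ and $|t|<1$. By Taylor's formula and \eqref{eq:info}, the Kullback--Leibler divergence $D=\E\log\{f(X_y;y)/f(X_y;y+t)\}$ is at most $c_4t^2/2$. Pinsker's inequality gives $\int_\A|f(x;y+t)-f(x;y)|\,dx\le(2D)^{1/2}\le c_4^{1/2}|t|$. Since $\cI=-\int_\A f\,\partial_2g\,dx$, it follows that
\[
|\cI(y+t)-\cI(y)|\le(c_5+c_4^{3/2})|t|.
\]
Recall that $\cI(y)\ge c_3$. By Theorem~\ref{thm:ind} and \eqref{eq:small}, with probability tending to one,
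\[
\left|\frac{\rho_i(\bu^*)}{\rho_i(\hu)}-1\right|
\lesssim\frac{c_5+c_4^{3/2}}{c_3}\cdot\frac{c_2}{c_3}\Big(\frac{\log n}{np}\Big)^{1/2}
\lesssim\gamma_n\to0.
\]
Theorem~\ref{thm:clt} and Slutsky's theorem complete the proof. \qed

\end{document}
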